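# A Separation Principle for Indirect Adaptive Control of a Satellite-Mounted Manipulator with Saturating Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies indirect adaptive control during actuator saturation. The plant is a rigid satellite with a robotic arm, with exactly measured state and actuators of known directions and limits. The inertial parameters, the actuator efficiencies (possibly zero) and a bias force are constant and unknown, with no prior bounds. The input is allocated by applying Gauss's principle of least constraint to the estimated model. Its excess acceleration cost, relative to the best input for the true plant at the same state, is then bounded by the prediction error alone. This requires neither excitation nor feasibility of the command. Over the class of all inertia matrices and bias forces, no other certainty-equivalence rule has this property, and none has it if the actuator directions are uncertain.

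With a natural adaptation law and measured accelerations, the cumulative excess cost is finite. Without acceleration measurements, and for commands whose derivatives are polynomially bounded in the velocity, it is $o(\sqrt T)$ over a horizon $T$, and finite with a suitably growing observer gain. For such commands, a large gain also recovers the convergence and error transient of a uniformly asymptotically stable known-parameter design.

## I. Introduction

A Space Manipulator System (SMS) that captures an object must control a multibody system of unknown inertia with weak, and possibly faulty, actuators. The controller therefore has to learn the plant while its commands cannot be executed. Indirect adaptation is attractive in this setting, because the estimator can be fed the input that was actually applied.

Giordano, Cenedese and Serrani [1] developed such a scheme, using the natural adaptation law of [2] to keep the estimated inertia physically consistent. Their observer error converges regardless of saturation. Their tracking bound, however, is expressed in terms of the mismatch between commanded and applied inputs, which is itself a closed-loop signal. Bounds of this type go back to [3] and still appear in recent work on mechanical systems [4]. Other designs modify the reference model [5], or restrict commands and estimates so that saturation does not occur [6], [7]. Adaptive one-step-ahead control with an amplitude constraint was studied in [8] for single-input linear plants, where no input direction has to be chosen.

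These results leave open whether a saturated multi-input adaptive controller can perform as well as one that knows the plant. The obstacle is that, without excitation, a wrong model may select a wrong saturated input and predict its effect exactly, so that nothing is learned. The analogous obstruction for linear stochastic systems is studied in [9], [10].

This paper answers the question for rigid systems with constant parameters, exact state measurements, and known actuator directions and limits.

1. If the input minimizes the estimated acceleration error in the estimated kinetic-energy metric, its excess cost on the true plant, in the true metric, is at most half the squared prediction error (Theorem 1).
2. When inertia and bias force are arbitrary, this is the only rule that cannot miss a feasible command while predicting exactly. No such rule exists if the actuator directions are also uncertain (Theorem 2).
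3. With natural adaptation, the cumulative excess cost is finite when accelerations are measured (Theorem 3). Otherwise, under a growth condition on the command, it is $o(\sqrt T)$, or finite with a growing gain (Theorem 4). Neither result assumes bounded trajectories.
4. Under the same growth condition, stability properties of the known-parameter saturated loop transfer to the adaptive loop, at large gain in general and at every gain under a Lyapunov condition (Theorem 5).

Several ingredients are known. Gauss's principle [11] has been used in robot control [12], and pointwise quadratic programs are a standard treatment of saturation [13], [14]. The update law is of the Bregman type [2], [15]. The observer combines that of [1] with dynamic scaling [16], and performance recovery is understood as in [17]. The contribution is the self-tuning property of least-constraint allocation, its uniqueness, and the resulting guarantees.

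Section II gives the assumptions and notation, and Section III the model. Section IV treats allocation and Section V adaptation. Section VI applies the results to detumbling, and Section VII concludes.

## II. Assumptions and Notation

### A. System Assumptions

The SMS is a chain of $n+1$ rigid bodies with revolute joints, the last of which includes the grasped object. As in [1], flexibility and orbital effects are neglected. The kinematics are known, and configuration and velocity are measured without noise. Each actuator can realize any command in a known interval, so a thruster is represented by its average force.

### B. Notation

The Euclidean and induced norms are denoted by $|\cdot|$, and $\|y\|_M^2=y^TMy$. A hat marks an estimate, or a quantity evaluated at the estimates. For a generalized velocity $v$, set $\nu=(1+|v|^2)^{1/2}$. The letter $c$ denotes positive constants that are independent of time and may change from line to line. They are never used by the controller.

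## III. System Dynamics

Let $\chi\in\mathbb R^3\times SO(3)\times\mathbb R^n$ be the configuration. Let $v\in\mathbb R^N$, $N=6+n$, collect the body-frame velocities of the base and the joint rates, and set $x=(\chi,v)$. The model is

$$
\dot\chi=E(\chi)v,\qquad M(\chi,P)\dot v+C(\chi,v,P)v+\beta=B\Lambda u. \tag{1}
$$

### A. Actuators

The input lies in the box $U=\prod_{i=1}^m[\underline u_i,\overline u_i]$, where $\underline u_i<\overline u_i$. The known matrix $B$ has columns $b_1,\dots,b_m$ and arbitrary rank. The efficiencies $\Lambda=\operatorname{diag}(\lambda)$, $\lambda_i\ge0$, and the bias $\beta\in\mathbb R^N$ are constant and unknown.

Redundant, one-sided and dead actuators are thus allowed. A thruster that is stuck open has $\lambda_i=0$ and contributes to $\beta$. The model of [1] has $B=I$, $\beta=0$ and a known positive lower bound on each $\lambda_i$.

### B. Inertial Parameters

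The block-diagonal matrix $P$ collects the $4\times4$ pseudo-inertia matrices of the bodies. Physical consistency is the condition $P\succ0$ [18]. Only the following standard properties are used.

- **(P1)** The configuration evolves on a closed submanifold of a Euclidean space. The matrix $M$ is linear in $P$, and $C$ is bilinear in $(v,P)$. The matrix $E$ and the coefficients of $M$ and $C$ extend to smooth functions on that space, bounded together with their first derivatives.
- **(P2)** For $P\succ0$, $M(\chi,P)$ is symmetric and positive definite, uniformly in $\chi$.
- **(P3)** For constant $P$, $\dot M-2C$ is skew-symmetric.

These properties also hold for a *constant-inertia system*, in which $M=P$ is any positive definite matrix and $C=0$.

By (P3), the derivative of $(1+v^TMv)^{1/2}$ is $v^T(B\Lambda u-\beta)/(1+v^TMv)^{1/2}$, which is bounded. Hence the plant has no finite escape time, and for every input

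$$
|\dot v|\le c\nu^2,\qquad \nu(t)\le c\,\nu(s)\quad\text{if } |t-s|\le1. \tag{2}
$$

### C. Control Objective

An outer loop supplies a locally Lipschitz acceleration command $a(t,x)$, which need not be feasible. With $h=Cv+\beta$, the response to an input and its cost are

$$
\alpha(u)=M^{-1}(B\Lambda u-h),\qquad J(u)=\tfrac12\|\alpha(u)-a\|_M^2. \tag{3}
$$

The cost $J$ is Gauss's measure of constraint: half the squared acceleration error of the material points, integrated over the mass. By strict convexity in $\alpha$, all minimizers of $J$ on $U$ share the same value $J^*$, response $\alpha^*$ and force $f^*=M\alpha^*+h$. If $a$ is feasible, then $\alpha^*=a$.

Performance is measured by the *regret*

$$
\mathcal R(s,t)=\int_s^t\big(J(u)-J^*\big)\,d\tau,
$$

where both terms use the true parameters and the actual state. Note that the metric in $J$ is itself unknown to the controller.

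## IV. Control Allocation

### A. Least-Constraint Allocation

Given data $(M,h,\lambda,a)$, call $u\in U$ a *Gauss input* if

$$
(u_i'-u_i)\,b_i^T\big(\alpha(u)-a\big)\ge0\qquad\text{for all }u'\in U,\ i=1,\dots,m. \tag{4}
$$

Since $\partial J/\partial u_i=\lambda_ib_i^T(\alpha(u)-a)$, every Gauss input minimizes $J$. Conversely, a minimizer satisfies (4) at each index with $\lambda_i>0$. Its other components can be reset to satisfy (4) without changing $\alpha$, so Gauss inputs always exist.

The parameters enter (4) only through the acceleration $\alpha(u)$. This is the reason for all the results below.

Redundancy is resolved using a propellant cost $\ell(y)=\sum_i\ell_i|y_i|$, with weights $\ell_i\ge0$, on the delivered thrusts $y=\Lambda u$. Among the minimizers of $\ell$ on $\{y\in\Lambda U:By=f^*\}$, let $y^*$ be the one of least Euclidean norm. For estimates with $\hat M\succ0$ and $\hat\lambda>0$, the proposed input is

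$$
u=\hat\Lambda^{-1}\hat y,\qquad \hat y=y^*(\hat M,\hat h,\hat\lambda,a). \tag{5}
$$

It is a Gauss input for the estimated model. Its predicted response is $\hat\alpha=\hat M^{-1}(B\hat\Lambda u-\hat h)$.

**Theorem 1 (self-tuning).** *Let $M,\hat M\succ0$, $\lambda\ge0$ and $\hat\lambda>0$, and let $h,\hat h,a$ be arbitrary. Every Gauss input $u$ for the estimated model satisfies*

$$
\tfrac12\|\alpha(u)-\alpha^*\|_M^2\ \le\ J(u)-J^*\ \le\ \tfrac12\|\alpha(u)-\hat\alpha\|_M^2. \tag{6}
$$

*For the input (5), moreover, $\Lambda u$ minimizes $\ell$ among all $y\in\Lambda U$ that deliver the force $B\Lambda u$.*

*Proof.* Let $u^*$ be a Gauss input for the true plant and write $\alpha=\alpha(u)$. For every vector $\xi$, expanding the squares and using $M(\alpha-\alpha^*)=B\Lambda(u-u^*)$ gives

$$
J(u)-J^*=\tfrac12\|\alpha-\xi\|_M^2-\tfrac12\|\alpha^*-\xi\|_M^2+\sum_i\lambda_i(u_i-u_i^*)\,b_i^T(\xi-a).
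$$

For $\xi=\alpha^*$, each summand is nonnegative by (4) for the plant. For $\xi=\hat\alpha$, each summand is nonpositive by (4) for the model. This proves (6).

By linear programming duality, there is a multiplier $\mu$ such that $\hat y$ minimizes $\ell(y)+\mu^TBy$ on $\hat\Lambda U$. This problem is separable and $\hat\lambda_i>0$, so each $u_i$ minimizes $\ell_i|s|+\mu^Tb_is$ on $[\underline u_i,\overline u_i]$. Multiplying by $\lambda_i$ and summing shows that $\Lambda u$ minimizes $\ell(y)+\mu^TBy$ on $\Lambda U$. The last claim follows. ∎

A model that predicts the effect of its own input correctly therefore selects an optimal input for the true plant, however wrong its parameters are. The following regularity property is needed to close the loop.

**Proposition 1.** *Fix $c_0\ge1$. For any two data sets with $c_0^{-1}I\preceq M,M'\preceq c_0I$ and $0\le\lambda_i,\lambda_i'\le c_0$,*

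$$
|\alpha^*-\alpha^{*\prime}|+|y^*-y^{*\prime}|\le c\big(|a-a'|+|h-h'|+|\lambda-\lambda'|+(1+|h'|)\,|M-M'|\big). \tag{7}
$$

*Proof.* Take Gauss inputs $u,u'$ for the two data sets and put $\phi=B\Lambda(u-u')$. Then $M(\alpha^*-\alpha^{*\prime})=\phi+\xi$, where

$$
\xi=B(\Lambda-\Lambda')u'-(h-h')-(M-M')\alpha^{*\prime}.
$$

Add the two instances of (4), multiply by $\lambda_i$ and sum over $i$. This gives $\phi^T(\alpha^*-\alpha^{*\prime}-a+a')\le0$, that is,

$$
\|\phi\|_{M^{-1}}^2\le\phi^T(a-a'-M^{-1}\xi).
$$

Thus $|\phi|\le c(|a-a'|+|\xi|)$. Since $|\alpha^{*\prime}|\le c(1+|h'|)$, the right-hand side of (7) bounds both $|\alpha^*-\alpha^{*\prime}|$ and $|f^*-f^{*\prime}|$.

It remains to show that $y^*$ is Lipschitz in $(f^*,\lambda)$. Hoffman's bound [19] states that, for a fixed matrix $A$, the polyhedron $\{y:Ay\le q\}$ is Lipschitz in $q$ in Hausdorff distance, on the convex set of $q$ for which it is nonempty. Hence the minimum $\ell^*$ of the propellant problem is Lipschitz in $(f^*,\lambda)$.

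The condition $\ell(y)\le\ell^*$ consists of finitely many linear inequalities. Therefore $y^*$ is the least-norm point of a polyhedron $\{Ay\le q\}$, with $A$ fixed and $q$ Lipschitz in $(f^*,\lambda)$. This point is continuous in $q$, again by Hoffman's bound. By the optimality conditions it equals $A_{\mathcal I}^{+}q_{\mathcal I}$, where $\mathcal I$ is the active set and $+$ denotes the pseudoinverse. A continuous selection from finitely many linear maps on a convex set is Lipschitz. ∎

### B. Uniqueness of the Rule

Let $\mathcal M$ be one of two classes: all positive definite $N\times N$ matrices, or, for $N=3$, all physically consistent rotational inertias of a rigid body. Both classes satisfy

$$
e^T\phi>0\quad\Longrightarrow\quad Me=\phi\ \text{ for some }M\in\mathcal M. \tag{8}
$$

For the first class, take $M=\phi\phi^T/(e^T\phi)+I-ee^T/|e|^2$. For the second, apply this construction in a plane containing $e$ and $\phi$, obtaining eigenvalues $0<\mu_1\le\mu_2$. Assign the moment $\mu_2$ to the normal direction. The moments $(\mu_1,\mu_2,\mu_2)$ satisfy the strict triangle inequalities.

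Let $\mathcal G$ be a nonempty set of $N\times m$ actuation matrices without zero columns. In this subsection, plants and models are triples $(M,h,G)\in\mathcal M\times\mathbb R^N\times\mathcal G$, with response $M^{-1}(Gu-h)$. A *rule* is any map from a model and a command to an input in $U$. No continuity is required.

A rule *locks in* if there are a model, a plant and a command $a$ such that:

- the input selected for the model gives the same response $\alpha\ne a$ in model and plant;
- some input in the interior of $U$ would give the response $a$ in the plant.

For the first class, a lock-in can be realized by a constant-inertia system with a constant command. It then lasts forever under any estimator that stays at rest while its predictions are exact, and the regret grows linearly.

**Theorem 2 (uniqueness).** *For either class $\mathcal M$, a rule never locks in if and only if both of the following hold:*

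1. *Any two matrices in $\mathcal G$ differ only by positive scalings of their columns.*
2. *The rule always returns a minimizer of $\|\hat M^{-1}(\hat Gu-\hat h)-a\|_{\hat M}$ on $U$.*

*Proof.* Under condition 1, all actuation matrices have the form $B\Lambda$ with a common $B$ and $\lambda>0$. Under condition 2, Theorem 1 applies. Exact prediction then gives $J(u)=J^*$, which is zero for a feasible command.

Conversely, suppose that the rule never locks in. Fix a model and a command. Let $u$ be the selected input, $\hat\alpha$ its predicted response, and $e=\hat\alpha-a$. We claim that

$$
u\ \text{ minimizes }\ u'\mapsto e^TGu'\ \text{ on }U,\qquad\text{for every }G\in\mathcal G. \tag{9}
$$

If this fails for some $G$, there is an interior point $u^\circ$ such that $\phi=G(u-u^\circ)$ satisfies $e^T\phi>0$. Choose $M$ from (8) and set $h=Gu-M\hat\alpha$. The plant $(M,h,G)$ responds to $u$ with $\hat\alpha\ne a$, and to $u^\circ$ with $\hat\alpha-e=a$. This is a lock-in, so (9) holds.

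For $G=\hat G$, statement (9) is the optimality condition of the convex problem in condition 2. That condition is therefore proved.

To prove condition 1, fix $G,\hat G\in\mathcal G$, with columns $G_i,\hat G_i$. Take any $e$ with $\hat G_i^Te\ne0$ for all $i$. Let $u$ be the unique minimizer of $e^T\hat Gu'$ on $U$, which is a vertex. Choose any $\hat M\in\mathcal M$, and set $\hat h=\hat Gu-\hat Me$ and $a=0$.

Then $u$ is optimal for this model, with response $e$. The input selected by the rule is also optimal, so it has the same response, and by (9) it equals $u$. Applying (9) to $G$ now gives $(G_i^Te)(\hat G_i^Te)\ge0$ for each $i$. By density, this holds for every $e$. Two nonzero linear forms with this property are positive multiples of one another. ∎

Condition 1 shows that unknown efficiency, the fault model of [1], is the most general uncertainty on such an actuation matrix that is compatible with the absence of lock-in.

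Condition 2 excludes the usual architecture [14], in which the allocator knows only $\hat G$ and the demanded force $\varphi=\hat Ma+\hat h$. Indeed, let $\hat G$ have rank $N\ge2$, and place $\varphi$ beyond a facet of $\hat GU$ with outer normal $\mathbf n$. For each point $f$ of the facet, (8) provides an inertia with $\hat M\mathbf n=\varphi-f$, and then $f$ is the optimal force. The optimum is thus not determined by $\varphi$ and $\hat G$. In this case clipping, direction-preserving scaling of the force, and fixed-weight least squares on the force error all lock in.

## V. Indirect Adaptive Controller

### A. Update Law

Write $\theta=(P,\lambda,\beta)$. Given signals $w,\bar v,\zeta\in\mathbb R^N$, specified below, define

$$
\Phi(\theta)=M(\chi,P)w+C(\chi,v,P)\bar v+\beta-B\Lambda u.
$$

Let $S$ be the symmetric block-diagonal matrix such that

$$
\operatorname{tr}(SP')=\zeta^T\big[M(\chi,P')w+C(\chi,v,P')\bar v\big]
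$$

for all symmetric block-diagonal $P'$. It is computable from known quantities. With a gain $\gamma>0$, the update law is

$$
\dot{\hat P}=-\gamma\hat PS\hat P,\qquad \dot{\hat\lambda}_i=\gamma\hat\lambda_iu_i\,b_i^T\zeta,\qquad \dot{\hat\beta}=-\gamma\zeta. \tag{10}
$$

It is initialized with any $\hat P\succ0$, $\hat\lambda>0$ and $\hat\beta$. The first equation is the natural law of [2], and no projection is used. The associated Bregman divergence is

$$
D=\operatorname{tr}(\hat P^{-1}P-I)-\log\det(\hat P^{-1}P)+\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\hat\lambda_i}-\lambda_i+\hat\lambda_i\Big)+\tfrac12|\hat\beta-\beta|^2,
$$

with $0\log0=0$. It is nonnegative, and finite even when actuators are dead. Since $\frac{d}{dt}\hat P^{-1}=\gamma S$, differentiation gives

$$
\dot D=\gamma\,\zeta^T\big(\Phi(\theta)-\Phi(\hat\theta)\big). \tag{11}
$$

The function $s-\log s$ diverges at zero and at infinity. Any bound on $D$ therefore implies

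$$
c^{-1}I\preceq\hat P\preceq cI,\qquad |\hat\lambda|+|\hat\beta|\le c,\qquad \hat\lambda_i\ge c^{-1}\ \text{ if }\lambda_i>0. \tag{12}
$$

By (P1) and (P2), $\hat M$ and $\hat M^{-1}$ are then bounded. By (10), no $\hat\lambda_i$ can reach zero in finite time while $\zeta$ is bounded. Proposition 1 makes (5) locally Lipschitz, so the closed loops below have unique maximal solutions.

Throughout this section, $\epsilon=\dot v-\hat\alpha$ denotes the prediction error.

### B. Adaptation with Acceleration Measurements

If $\dot v$ is measured, select

$$
w=\hat\alpha,\qquad\bar v=v,\qquad\zeta=\epsilon. \tag{13}
$$

There is no algebraic loop, since $u$ does not depend on $\dot v$. Here a bounded measurable disturbance $d(t)$ may be added to the right-hand side of the force balance in (1). It is included in the true $h$, so that $J^*$ refers to a controller that also knows $d(t)$.

**Theorem 3 (finite regret).** *For every locally Lipschitz command, each solution of (1), (5), (10), (13) exists for all $t\ge0$, has physically consistent inertia estimates, and satisfies*

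$$
\sqrt{2\mathcal R(0,T)}\le\sqrt{D(0)/\gamma}+\Big(\int_0^T\|d\|_{M^{-1}}^2\,dt\Big)^{1/2}.
$$

*In particular, if $d=0$, then $\mathcal R(0,\infty)\le D(0)/(2\gamma)$.*

*Proof.* With (13), $\Phi(\hat\theta)=0$ and $\Phi(\theta)=-M\epsilon+d$. Hence (11) becomes

$$
\dot D=\gamma\big(-\|\epsilon\|_M^2+\epsilon^Td\big). \tag{14}
$$

Thus $\dot D\le\gamma\|d\|_{M^{-1}}^2/4$, and $D$ is bounded on finite intervals. The bounds (2) remain valid with bounded $d$. Together with (12), they bound $\zeta$ on finite intervals and give global existence.

Let $X^2=\int_0^T\|\epsilon\|_M^2dt$ and $Y^2=\int_0^T\|d\|_{M^{-1}}^2dt$. Integration of (14) gives $X^2\le D(0)/\gamma+XY$, so $X\le\sqrt{D(0)/\gamma}+Y$. Finally, $2\mathcal R(0,T)\le X^2$ by (6). ∎

For $d=0$, the integral of $\|\dot v-a\|_M^2$ over all times at which the command is feasible is thus at most $D(0)/\gamma$. No feasibility margin is needed, and the bound does not depend on what is commanded at the other times.

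### C. Adaptive Observer

In the rest of the paper $d=0$. Acceleration measurements can be dispensed with under the following condition.

**Assumption 1.** For a known exponent $p\ge2$, the command is defined and locally Lipschitz on the ambient space of (P1), with $|\partial a/\partial(t,x)|\le c\nu^p$ almost everywhere.

Choose $k>0$ and a $C^1$ gain $g(t)\ge1$ with $0\le\dot g\le g$. Define

$$
\dot r=-r+\nu^{p+2},\quad r(0)\ge1,\qquad \rho=gr,\qquad\tilde v=v-\hat v,\qquad z=\rho\tilde v.
$$

The observer and the signals in (10) are

$$
\begin{aligned}
\hat Mw&=B\hat\Lambda u-\hat C\hat v-\hat\beta+kz,\\
\dot{\hat v}&=w+(\dot\rho/\rho)\tilde v,\qquad \bar v=\hat v,\qquad\zeta=\rho z,
\end{aligned} \tag{15}
$$

where $\hat C=C(\chi,v,\hat P)$. None of these signals requires $\dot v$. For $\rho\equiv1$, (15) has the form of the observer in [1]. The scaling allows the analysis to proceed without a bound on the velocity.

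**Theorem 4 (regret without acceleration measurements).** *Under Assumption 1, each solution of (1), (5), (10), (15) exists for all $t\ge0$, satisfies (12), and obeys*

$$
\mathcal R(s,t)\le c\left[\frac1{g(s)}+\Big(\int_s^tg^{-3}\,d\tau\Big)^{1/2}\right],\qquad \lim_{t\to\infty}\mathcal R(t,t+1)=0. \tag{16}
$$

*The constant is independent of $g$. It depends on the initial condition only through bounds on $|v(0)|$, $|z(0)|$ and $D(0)$. Moreover:*

1. *If $g$ is constant, then $\mathcal R(0,T)=o(\sqrt T)$. If $v$ is also bounded, all controller states are bounded and $\dot v-\alpha^*\to0$.*
2. *If $g^{-3}$ is integrable, as for $g=\sqrt{1+t}$, then $\mathcal R(0,\infty)<\infty$.*

*Proof. Step 1: Lyapunov identity.* From (15), $\dot z=\rho(\dot v-w)$ and $\Phi(\hat\theta)=kz$. From (1), $\rho\,\Phi(\theta)=-M\dot z-Cz$. Substitution in (11) and use of (P3) give

$$
\frac d{dt}\Big(\tfrac12z^TMz+\frac D\gamma\Big)=-k\rho|z|^2. \tag{17}
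$$

Thus $z$ and $D$ are bounded and (12) holds. By (2), $v$ and $\rho$ are bounded on finite intervals, so the solution is global. In addition,

$$
Z(s):=\int_s^\infty\rho|z|^2\,d\tau
$$

is bounded by $c$ and tends to zero.

*Step 2: the scaling.* Clearly $r\ge1$. For $t\ge1$, one has $r(t)\ge e^{-1}\int_{t-1}^t\nu^{p+2}d\tau$. For $t\le1$, one has $\nu(t)\le c\nu(0)$. Using (2), it follows that $r\ge\nu^{p+2}/c$, and hence

$$
\rho\ge g\nu^{p+2}/c,\qquad|\dot\rho|\le c\rho. \tag{18}
$$

Now $\hat M(w-\hat\alpha)=\hat C\tilde v+kz$ and $\dot{\tilde v}=\epsilon-(w-\hat\alpha)-(\dot\rho/\rho)\tilde v$. Since $|\hat C|\le c\nu$, this gives

$$
|\dot{\tilde v}-\epsilon|\le c|z|. \tag{19}
$$

*Step 3: the rate of the prediction error.* The signals $h$, $\hat h$, $\hat\alpha$, $\epsilon$ and $w$ are bounded by $c\nu^2$, and $|\hat v|\le c\nu$. Thus (10) gives $|\dot{\hat\theta}|\le c\nu^2\rho|z|$. By (P1), (2) and Assumption 1, almost everywhere,

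$$
|\dot a|\le c\nu^{p+2},\qquad|\dot{\hat M}|\le c\big(\nu+|\dot{\hat\theta}|\big),\qquad|\dot{\hat h}|\le c\big(\nu^3+\nu^2|\dot{\hat\theta}|\big).
$$

By Proposition 1 and $p\ge2$, the signals $\hat\alpha$ and $\hat y$ are locally Lipschitz in time, with derivatives bounded by $c\nu^{p+2}(1+\rho|z|)$.

The delivered force is

$$
B\Lambda u=\sum_{i:\lambda_i>0}(\lambda_i/\hat\lambda_i)\,\hat y_i\,b_i,
$$

and these denominators are bounded below by (12). Differentiating $\epsilon=M^{-1}(B\Lambda u-h)-\hat\alpha$ therefore gives

$$
|\dot\epsilon|\le c\nu^{p+2}(1+\rho|z|). \tag{20}
$$

*Step 4: integration by parts.* From (18) and (20),

$$
|\epsilon^T\tilde v|\le c|z|/g,\qquad|\dot\epsilon^T\tilde v|\le c\big(|z|+\rho|z|^2\big)/g.
$$

Together with (19), Young's inequality and $\rho\ge g$, this yields

$$
\frac d{dt}(\epsilon^T\tilde v)\ge\tfrac12|\epsilon|^2-c\,\frac{|z|+\rho|z|^2}{g}.
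$$

Integrate, apply the Cauchy–Schwarz inequality to $|z|/g=(g^{1/2}|z|)\,g^{-3/2}$, and use (6). The result is

$$
\mathcal R(s,t)\le c\int_s^t|\epsilon|^2d\tau\le c\,\frac{|z(s)|+|z(t)|+Z(s)}{g(s)}+c\Big(Z(s)\int_s^tg^{-3}d\tau\Big)^{1/2}. \tag{21}
$$

This proves the bound in (16) and statement 2.

Each of the intervals $[t-1,t]$ and $[t+1,t+2]$ contains a point where $|z|^2\le Z(t-1)$. Applying (21) between these points shows that $\int_t^{t+1}|\epsilon|^2d\tau\to0$. This gives the limit in (16).

For constant $g$, (21) gives $\limsup_{T\to\infty}\mathcal R(0,T)/\sqrt T\le c\sqrt{Z(s)}$ for every $s$, so this limit is zero. If $v$ is also bounded, then so are $r$, $\hat v$ and, by (20), $\dot\epsilon$. Hence $\epsilon\to0$, and (6) completes statement 1. ∎

### D. Closed-Loop Behavior

The *nominal loop* is the saturated system obtained with known parameters:

$$
\dot\chi=E(\chi)v,\qquad\dot v=\alpha^*(t,x). \tag{22}
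$$

The adaptive loop is (22) with the additive acceleration perturbation $\delta=\dot v-\alpha^*(t,x)$.

For the estimator (13), set $\Gamma=\gamma$. For the observer (15), fix $\gamma$ and $k$, initialize $\hat v(0)=v(0)$, and set $\Gamma=g(0)$. In both cases, (6) and Theorems 3 and 4 give

$$
\Delta(s):=\sup_{t\ge s}\int_t^{t+1}|\delta|\,d\tau\le\frac c{\sqrt\Gamma},\qquad\lim_{s\to\infty}\Delta(s)=0, \tag{23}
$$

where $c$ is uniform for bounded $|v(0)|$ and $D(0)$.

Let $\sigma(t,x)\ge0$ be a continuous measure of the tracking error. It is required to be Lipschitz in $x$, uniformly in $t$, and to satisfy $|v|\le c(1+\sigma)$. An example is the distance from a reference state with bounded velocity. Write $\sigma(t)$ for its value along a solution.

The nominal loop is *uniformly convergent from level* $\bar\sigma>0$ if, for some $\kappa\in\mathcal{KL}$, its solutions satisfy

$$
\sigma(s)\le\bar\sigma\quad\Longrightarrow\quad\sigma(t)\le\kappa(\sigma(s),t-s)\ \text{ for all }t\ge s.
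$$

These solutions are allowed to saturate.

**Theorem 5 (separation).** *Let Assumption 1 hold, and use (5) with either estimator as above.*

1. *Suppose that the nominal loop is uniformly convergent from level $\bar\sigma$. For any gains, an adaptive solution with $\sigma(t)\le\bar\sigma$ at arbitrarily large times satisfies $\sigma(t)\to0$.*
2. *Under the same hypothesis, fix $\bar D,\eta>0$. For all sufficiently large $\Gamma$, every adaptive solution with $\sigma(0)\le\bar\sigma$ and $D(0)\le\bar D$ satisfies*
$$
\sigma(t)\to0,\qquad\sup_{t\ge0}|\sigma(t)-\sigma^*(t)|\le\eta,
$$
*where $\sigma^*$ is the nominal error from the same initial state.*
3. *Suppose instead that a $C^1$ function $W(t,x)\ge0$ has bounded $\partial W/\partial v$ and satisfies $\dot W\le-\psi(W)$ along (22) for all $(t,x)$, with $\psi\in\mathcal K$. Then $W\to0$ along the adaptive loop, for all gains, initial states and initial estimates.*

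*Proof.* Nominal solutions that start with $\sigma\le\bar\sigma$ have uniformly bounded velocity. By (P1), Assumption 1 and Proposition 1, the vector field (22) is Lipschitz in $x$ on sets of bounded velocity, uniformly in $t$.

Gronwall's inequality, applied until the two states differ by one, therefore gives the following. For each $L>0$ there is $c_L$ such that, if $\sigma(s)\le\bar\sigma$ and $c_L\Delta(s)<1$, then

$$
|\sigma(t)-\sigma_s^*(t)|\le c_L\Delta(s)\qquad\text{on }[s,s+L]. \tag{24}
$$

Here $\sigma_s^*$ is the nominal error starting from $(s,x(s))$.

Fix $0<\varepsilon\le\min(1,\bar\sigma)$ and choose $L$ with $\kappa(\bar\sigma,L)\le\varepsilon/2$. Suppose that $\sigma(s)\le\bar\sigma$ and $c_L\Delta(s)\le\varepsilon/2$. Since $\Delta$ is nonincreasing, induction with (24) gives

$$
\sigma(s+jL)\le\varepsilon\quad(j\ge1),\qquad\sigma(t)\le\kappa(\varepsilon,0)+\varepsilon/2\quad(t\ge s+L). \tag{25}
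$$

In statement 1, such a time $s$ exists for every $\varepsilon$, by (23). Hence $\sigma(t)\to0$.

In statement 2, choose $\varepsilon$ with $\kappa(\varepsilon,0)+\varepsilon/2\le\eta$. For large $\Gamma$, (23) permits $s=0$. On $[0,L]$, (24) gives the required bound. Afterwards, both $\sigma$ and $\sigma^*$ lie in $[0,\eta]$. Convergence follows from (25) and statement 1.

In statement 3, $\dot W\le-\psi(W)+c|\delta|$ along the adaptive loop. Fix $\varepsilon>0$ and consider times late enough that $c\Delta\le\min(\varepsilon,\psi(\varepsilon)/2)$. Over a unit interval on which $W\ge\varepsilon$ throughout, $W$ decreases by at least $\psi(\varepsilon)/2$. Any other unit interval ends with $W\le2\varepsilon$. Eventually, therefore, $W\le2\varepsilon$ at all integer times and $W\le3\varepsilon$ between them. ∎

The level $\bar\sigma$ in statement 2 belongs to the nominal design. A larger initial parameter error may call for a larger gain, but it does not reduce this level.

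## VI. Case Study: Detumbling After Capture

### A. Least-Constraint Allocation

Consider the command $a=-k_a\nu v$, with $k_a>0$. It satisfies Assumption 1 with $p=2$.

**Proposition 2.** *Suppose that $\beta$ lies in the interior of $B\Lambda U$, so that the working actuators can overcome the bias in every direction. There is a threshold $k_a^*$, depending only on the true plant, such that for $k_a\ge k_a^*$ both adaptive controllers achieve $v\to0$. This holds for all initial states, initial estimates and estimator gains.*

*Proof.* Let the ball of radius $\varepsilon\le1$ about $\beta$ lie in $B\Lambda U$. Along the nominal loop, set

$$
K=k_a\nu,\qquad\phi=f^*-\beta,\qquad e=\alpha^*+Kv,\qquad s=\varepsilon|v|/\nu.
$$

By (4), $f^*$ minimizes $e^Tf$ on $B\Lambda U$. Hence $e^T\phi\le-\varepsilon|e|\le-s|e|$. Also, $\alpha^*=M^{-1}(\phi-Cv)$ gives $|e|\ge K|v|-c|\phi|-c|v|^2$. Since $|\phi|\le c$ and $s\le\min(1,|v|)$, Young's inequality yields

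$$
Kv^T\phi=e^T\phi-\|\phi\|_{M^{-1}}^2+\phi^TM^{-1}Cv\le-sK|v|+c|v|^2,
$$

with $c$ independent of $k_a$. For $k_a\ge2c/\varepsilon$, it follows that $v^T\phi\le-\varepsilon|v|^2/(2\nu)$.

The function $W=(1+v^TMv)^{1/2}-1$ has bounded velocity gradient and satisfies $W\le c|v|$. By (P3),

$$
\dot W=\frac{v^T\phi}{1+W}\le-\frac{|v|^2}{c\,\nu^2}\le-\psi(W)
$$

for some $\psi\in\mathcal K$. Statement 3 of Theorem 5 applies. ∎

### B. Clipping

Now keep the command and the estimators, but replace (5) by the componentwise clipped input

$$
u=\operatorname{sat}\big((B\hat\Lambda)^{-1}(\hat Ma+\hat h)\big). \tag{26}
$$

Consider the constant-inertia system with

$$
M=I,\qquad\Lambda=I,\qquad\beta=0,\qquad U=[-1,1]^2,\qquad B=\begin{bmatrix}2&-1\\2&-2\end{bmatrix}.
$$

It satisfies the hypothesis of Proposition 2. With known parameters, clipping also stabilizes its velocity globally, since $\xi=B^{-1}v$ obeys $\dot\xi=-\operatorname{sat}(k_a\nu\xi)$.

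**Proposition 3.** *For this system and every $k_a>0$, there is a nonempty open set of initial pairs $(v,\hat\theta)$ from which (26) gives $|v(t)|\to\infty$. The same set works for both estimators and all their gains, with $\hat v(0)=v(0)$ for the observer.*

*Proof.* Let $\theta^\dagger$ be the parameter value

$$
M^\dagger=\begin{bmatrix}1&4\\4&17\end{bmatrix},\qquad\Lambda^\dagger=I,\qquad\beta^\dagger=\begin{bmatrix}0\\-4\end{bmatrix}.
$$

Both $\theta$ and $\theta^\dagger$ respond to $u=(1,1)^T$ with the acceleration $\alpha_0=(1,0)^T$. The identities (14) and (17) do not depend on how the input is selected. While $u=(1,1)^T$, they therefore hold with $\theta^\dagger$ in place of $\theta$. The divergence from $\theta^\dagger$ then never exceeds its initial value, so $\hat\theta$ stays in any prescribed neighborhood of $\theta^\dagger$ if it starts close enough.

During this time $v=v(0)+t\alpha_0$, and the argument of the saturation in (26) is

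$$
(B\hat\Lambda)^{-1}\hat\beta+k_a\nu\Big[-(B\hat\Lambda)^{-1}\hat M\big(v(0)+t\alpha_0\big)\Big].
$$

One computes $B^{-1}\beta^\dagger=(2,4)^T$ and $-B^{-1}M^\dagger\alpha_0=(1,3)^T$. For a small enough neighborhood, each component of the first term exceeds $3/2$, and each component of the bracket is at least $t/2-c|v(0)|$.

The bracket can thus have a negative component only for $t\le2c|v(0)|$. If $|v(0)|$ is small enough, both components of the argument exceed $5/4$ throughout. By continuity, the input can never leave $(1,1)^T$, and $v=v(0)+t\alpha_0$ for all $t\ge0$. ∎

If the two coordinates are read as a translation and a rotation, the false model misplaces the center of mass and explains the absence of rotation by a bias torque. The data never contradict it. The estimates stay bounded, the estimated inertia stays positive definite, and the system accelerates indefinitely at full thrust.

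## VII. Conclusions

For rigid space manipulators with known actuator directions and limits, least-constraint allocation turns accurate prediction into optimal saturated control, without identification of the parameters. Positive definiteness of the estimated inertia, which natural adaptation preserves, keeps the allocation well posed. The resulting controllers have global regret bounds and, under the hypotheses of Theorem 5, inherit the behavior of a known-parameter design.

The uniqueness theorem concerns the two inertia classes of Section IV-B with arbitrary bias forces. Other rules may avoid lock-in on smaller classes, such as those given by tight prior bounds or by one fixed arm geometry. Measurement noise, actuator rate limits and thruster pulse modulation have not been analyzed, and time-varying disturbances are covered only when accelerations are measured.
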